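# Between Ergodicity and Explosion: Arithmetic Conditions for First-Order Poisson Generalized Vector Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear autoregressions have a unit-root regime between stability and explosion. This paper asks whether the first-order log-linear Poisson vector autoregression, with intercept $\nu$ and signed coefficient matrix $A$, has any intermediate regime. The answer depends on the arithmetic of the parameters. The process is either uniformly ergodic or transient if $A$ is rational, if all parameters are algebraic, or if $A$ is arbitrary and $\nu$ avoids a null set depending on $A$. For all real parameters, geometric and uniform ergodicity are equivalent, and bounded means imply both. The dichotomy is nevertheless false in general. In an explicit five-dimensional family with two free parameters, recurrence is decided by a series that measures Diophantine approximation on the scale of towers of exponentials. In that family almost every process is transient, the topologically generic process is null recurrent, and stationary processes with long memory are dense.

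## 1 Introduction

A Poisson generalized vector autoregressive process of order one, or Poisson GVAR(1) process, has conditionally independent Poisson components with log-rates $\nu+AX_{t-1}$. Ruiz (2020, Chapter 3) shows that its first two moments are bounded when no two excitatory edges are consecutive, and that uninhibited excitatory loops can make the means grow by repeated exponentiation. That work leaves ergodicity conditions open and suggests that inhibition might offset excitation.

The suggestion raises a further question: what happens when the two nearly balance? A Gaussian autoregression on the boundary of stability can be null recurrent, as a random walk is. It is natural to ask whether a Poisson GVAR(1) process can likewise be null recurrent, or stationary but slowly mixing. The question bears on inference, since large-sample theory usually requires a mixing rate as well as stationarity.

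**Earlier work.** In the univariate model the sign of the coefficient decides stability (Zeger and Qaqish, 1988). Multivariate results give sufficient conditions by restricting signs (Hall et al., 2019; Ruiz, 2020), clipping the counts (Mark et al., 2017), or regressing on logarithms of counts (Fokianos et al., 2020). Bielecki et al. (2025) give sufficient conditions for log-linear Hawkes processes. For the rectified linear link, Costa et al. (2023) nearly complete the classification of univariate processes with memory two, and Baeumer and Kresin (2026) show that stationarity of signed Hawkes processes is undecidable. These results do not address intermediate regimes for the model considered here.

Several ideas below have precedents in other settings. Sorting large coordinates by order of magnitude resembles the method of tiers for reaction networks (Anderson and Kim, 2018). The series conditions are in the spirit of Brjuno (1971). Liouville parameters are known to produce erratic random walks in quasi-periodic environments (Dolgopyat et al., 2021), and building examples as limits of resonant parameters goes back at least to Anosov and Katok (1970).

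**Contributions.** All results concern processes of order one. They are:

(i) a necessary and sufficient condition for uniform ergodicity, valid for all real $(\nu,A)$, which shows that geometric ergodicity and bounded means each imply uniform ergodicity (Theorem 4.5);

(ii) a dichotomy between uniform ergodicity and transience under a weak Diophantine condition, which holds for rational $A$ with any $\nu$, for algebraic $(\nu,A)$, and for every $A$ with almost every $\nu$ (Theorem 4.6);

(iii) an exact arithmetic test for recurrence in a five-dimensional family (Theorem 5.1);

(iv) a proof that this family contains null recurrent processes, stationary processes with long memory, and processes whose return times have any prescribed positive moment exponent (Theorem 5.2).

No genericity is assumed of $A$ in (i) and (ii). This matters because the examples in (iii) and (iv) rely on equal entries in $A$.

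**Organization.** Section 2 fixes notation. Section 3 introduces the Diophantine condition. Section 4 establishes (i) and (ii), and Section 5 establishes (iii) and (iv). Section 6 closes with a discussion.

## 2 Background

**Process definition.** Let $\nu\in\mathbb R^M$, let $A\in\mathbb R^{M\times M}$ have rows $a_1',\dots,a_M'$, and put $\theta(x)=\nu+Ax$. The Poisson GVAR(1) process is the Markov chain on $\mathbb Z_+^M$ given by
$$
(X_{t,i}\mid X_{t-1}=x)\overset{indep.}{\sim}\text{Poisson}\big(e^{\theta_i(x)}\big),\qquad i=1,\dots,M .
$$
Its law from the state $x$ is $\mathbb P_x$. For any $\eta\in\mathbb R^M$, the notation $\mathbb P^\eta$ means that $X_1$ is drawn with log-rates $\eta$. Write $|x|=\sum_i|x_i|$. The process is *first-order stable* in the sense of Ruiz (2020) if $\sup_t\mathbb E|X_t|<\infty$.

**Recurrence and ergodicity.** All transition probabilities are positive, so the chain is irreducible and aperiodic. Let $\tau=\inf\{t\ge1:X_t=0\}$. The following characterizations are standard (Meyn and Tweedie, 2009).

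- The chain is transient just in case $\mathbb P_0(\tau=\infty)>0$.
- It has a stationary version just in case $\mathbb E_0\tau<\infty$. A recurrent chain with no stationary version is null recurrent.
- It is geometrically ergodic just in case $\mathbb E_0e^{\epsilon\tau}<\infty$ for some $\epsilon>0$.
- It is uniformly ergodic just in case $\inf_x\mathbb P_x(\tau\le k)>0$ for some $k$. This implies geometric ergodicity.

**Notation.** Define the towers and their inverse by
$$
T_0=1,\qquad T_{n+1}=e^{T_n},\qquad \log^*u=\min\{n\ge0:u\le T_n\},
$$
with $\log^*(1/0)=\infty$. Positive constants $c,C$ may depend on $(\nu,A)$ and may change from line to line. A Poisson variable $N$ with mean $\lambda$ has no atom larger than $\lambda^{-1/2}$, so for any interval $J$
$$
\mathbb P(N\in J)\le(1+\text{length}(J))\,\lambda^{-1/2}. \tag{2.1}
$$

## 3 A Diophantine condition

This section quantifies how nearly excitation and inhibition can cancel without cancelling exactly. Section 3.1 defines the condition and verifies it in three cases. Section 3.2 bounds the probability of a near cancellation.

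### 3.1 Balance sums

Let $\mathcal F$ be the set of linear forms $\xi_i-\xi_j$ and $2\xi_i-\xi_j$ on $\mathbb R^M$, for $1\le i,j\le M$. It includes the coordinates $\xi_i$. For $f\in\mathcal F$, define $\ell_f\in\mathbb R^M$ by $\ell_f'u=f(Au)$.

**Definition 3.1** *(Diophantine parameters). A balance sum is one of the finitely many functions*
$$
g(x)=\sum_{i\in I}\ell_{f,i}\,e^{\theta_i(x)},\qquad f\in\mathcal F,\quad I\subseteq\{1,\dots,M\}.
$$
*Let $R_n$ be the least $|x|$, over $x\in\mathbb Z_+^M$, such that $0<|g(x)|<1/T_n$ for some balance sum $g$. Set $R_n=\infty$ if there is no such $x$. The parameters $(\nu,A)$ are Diophantine if*
$$
\sum_n(1+R_n)^{-1/2}<\infty .
$$

Balance sums take finitely many values on a bounded set of states. Hence $R_n\to\infty$ for all parameters, and the condition only restricts the rate.

**Proposition 3.2.** *The parameters are Diophantine in each of the following cases:*

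*(a) the entries of $A$ are integer multiples of one real number (in particular, $A$ is rational), and $\nu$ is arbitrary;*

*(b) $A$ is arbitrary, and $\nu$ lies outside a Lebesgue null set depending on $A$;*

*(c) all entries of $\nu$ and $A$ are algebraic.*

*Proof.* It suffices to show that the nonzero values of each balance sum satisfy
$$
|g(x)|\ge\exp\{-\exp(C(1+|x|)^C)\}, \tag{3.1}
$$
since then $C(1+R_n)^C\ge T_{n-2}$.

(a) Here $g(x)=\sum_ic_iq^{k_i}$ for fixed reals $c_i$, a fixed $q>1$, and integers $k_i$ with $|k_i|\le C|x|$. The claim is that nonzero sums of this form with all $k_i\ge0$ are bounded away from zero.

Otherwise, take a sequence of such sums tending to zero. Pass to a subsequence along which each $k_i-k_j$ is constant or tends to $\pm\infty$. Grouping indices with constant differences writes the sum as $\sum_rd_rq^{m_r}$, where the $d_r$ are constants, $m_r\ge0$, and $m_r-m_{r+1}\to\infty$. The first nonzero $d_r$ eventually gives the lower bound $|d_r|/2$, a contradiction. Factoring out $q^{\min k_i}$ now gives $|g(x)|\ge ce^{-C|x|}$ whenever $g(x)\ne0$.

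(b) Suppose $\ell_{f,i}\ne0$ for some $i\in I$, since otherwise $g\equiv0$. Then $g(x)$ is affine in $e^{\nu_i}$ with slope $\ell_{f,i}e^{a_i'x}$. Let $b=1+\max_{i,j}|a_{ij}|$. Within a fixed cube, the set of $\nu$ with $|g(x)|<e^{-b|x|}$ has measure $O(e^{-|x|})$, which is summable over $x$. By the Borel–Cantelli lemma, almost every $\nu$ lies in only finitely many of these sets. This gives (3.1).

(c) The quantitative Lindemann–Weierstrass theorem of Ably (1994) implies the following. Let $\omega_1,\dots,\omega_k$ be algebraic and linearly independent over $\mathbb Q$, and let $E$ be a finite set of algebraic numbers. There is a $C$ such that every nonzero polynomial $P$ of degree at most $d$ with coefficients in $E$ satisfies
$$
|P(e^{\omega_1},\dots,e^{\omega_k})|\ge\exp\{-\exp(C(1+d)^C)\}.
$$
Take the $\omega_j$ to be a basis of the additive group generated by the entries of $\nu$ and $A$. After multiplication by a monomial of size $e^{O(1+|x|)}$, the number $g(x)$ is such a polynomial value. The degree is $O(1+|x|)$ and the coefficients are subsums of the entries of $\ell_f$. This gives (3.1). □

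### 3.2 Near cancellations at Poisson arguments

The next bound is uniform in the Poisson means. It can therefore be used without knowing how the coordinates that enter a balance sum evolve.

**Lemma 3.3.** *For any $(\nu,A)$ there is a $K\ge1$ with the following property. If $Y$ has independent Poisson coordinates with arbitrary means in $[0,\infty)$, then for every $n$*
$$
\mathbb P\Big(0<|g(Y)|<e^{-K(1+|Y|)}/T_n\ \text{ for some balance sum } g\Big)\le K(1+R_n)^{-1/2}.
$$

*Proof.* Consider first a sum $G(v)=\sum_{r=1}^mc_re^{b_r'v}$ with distinct $b_r\in\mathbb R^k$. Let $V$ have independent coordinates in $\mathbb Z_+$ whose atoms are at most $\rho$. The claim is that
$$
\mathbb P\Big(|G(V)|<e^{-C(1+|V|)}\max_r|c_r|\Big)\le C\rho, \tag{3.2}
$$
where $C$ depends only on the exponents $b_r$.

Let $k=1$ and normalize $\max_r|c_r|=1$. The Vandermonde matrix $(e^{jb_r})$, with $0\le j<m$, is invertible. Hence for a sufficiently large $C>\max_r|b_r|$,
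$$
\max_{0\le j<m}|G(v+j)|\ge e^{-C(1+v)},\qquad v\ge0.
$$
The set $\{v\ge0:|G(v)|<e^{-C(1+v)}\}$ therefore contains no $m$ consecutive integers. Each of the exponential sums $G(v)\pm e^{-C(1+v)}$ has at most $m$ real zeros, by Rolle's theorem, so the set is a union of at most $2m+1$ intervals. It thus contains at most $m(2m+1)$ integers, which proves (3.2) for $k=1$.

For $k>1$, argue as in the Schwartz–Zippel lemma. Regard $G$ as an exponential sum in $v_k$ whose coefficients are exponential sums in the other variables. Apply the induction hypothesis to the coefficient that contains the largest $|c_r|$. Then condition on $V_1,\dots,V_{k-1}$ and apply the case $k=1$.

Now put $R=R_n$. The lemma is trivial if $R=0$ or $R=\infty$. Otherwise write $Y=Y^{\rm lo}+Y^{\rm hi}$, where $Y^{\rm lo}$ retains the coordinates with mean at most $R/(4M)$. Chebyshev's inequality gives $\mathbb P(|Y^{\rm lo}|\ge R)\le1/R$. Group the terms of a balance sum $g$ according to the restriction $b$ of $a_i$ to the remaining coordinates. This gives
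$$
g(Y)=\sum_bg_b(Y^{\rm lo})\,e^{b'Y^{\rm hi}},
$$
and each $g_b$ is again a balance sum.

Condition on a value of $Y^{\rm lo}$ with $|Y^{\rm lo}|<R$. If every $g_b(Y^{\rm lo})$ vanishes, then $g(Y)=0$. Otherwise one of them has absolute value at least $1/T_n$, by the definition of $R$, and (3.2) applies with $\rho=(4M/R)^{1/2}$. Only finitely many balance sums and exponent sets occur, so one constant $K$ serves for all of them. □

From now on $K$ is enlarged so that also $|\theta_i(y)|\le K(1+|y|)$ for all $i$ and $y$.

## 4 Ergodicity conditions for Poisson GVAR(1) processes

Section 4.1 encodes the dynamics of very large counts in a countable directed graph. Section 4.2 relates paths in that graph to return and escape of the process. Section 4.3 draws the conclusions.

### 4.1 The escape graph

The *shape* of $\xi\in\mathbb R^M$ is the sign vector $(\operatorname{sign}f(\xi))_{f\in\mathcal F}$. There are finitely many shapes, and only $\xi=0$ has shape $0$. The *gap* of $\xi$ is the least nonzero value of $|f(\xi)|$, with $\operatorname{gap}(0)=\infty$.

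Consider one step from log-rates $\xi+\theta(y)$, where $y\in\mathbb Z_+^M$. Put $\lambda_i=e^{\xi_i+\theta_i(y)}$ and $H=\{i:\xi_i>0\}$. Split the resulting count vector as
$$
X_1=U+Y+V,
$$
where $U$, $Y$ and $V$ retain the coordinates with $\xi_i>0$, $\xi_i=0$ and $\xi_i<0$, respectively. The three parts are independent. When $V=0$, the next log-rates are $AU+\theta(Y)$.

For $z\in\mathbb R^H$, let $u(z)$ have coordinates $\lambda_i+\sqrt{\lambda_i}\,z_i$ on $H$ and zero elsewhere. Then $U=u(Z)$, where $Z_i=(X_{1,i}-\lambda_i)/\sqrt{\lambda_i}$. Let $s_1>s_2>\cdots$ be the distinct values among $\xi_i$ and $\xi_i/2$, for $i\in H$. There are at most $2M$ of these levels. Each level, and each difference of consecutive levels, is at least $\operatorname{gap}(\xi)/2$. For $f\in\mathcal F$,
$$
f(Au(z))=\sum_re^{s_r}w_{f,r}(z),\qquad
w_{f,r}(z)=\sum_{i:\,\xi_i=s_r}\ell_{f,i}\,e^{\theta_i(y)}+\sum_{i:\,\xi_i=2s_r}\ell_{f,i}\,e^{\theta_i(y)/2}z_i . \tag{4.1}
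$$
The affine functions $w_{f,r}$ depend only on $y$ and the shape of $\xi$. Their constant terms are balance sums evaluated at $y$.

Call $z$ *regular* if each $w_{f,r}$ that is not identically zero is nonzero at $z$. For regular $z$, let $\sigma^+(z)$ be the sign vector whose entry $f$ is the sign of the first nonzero number among $w_{f,1}(z),w_{f,2}(z),\dots$, or zero if there is none. When $H$ is empty, $\mathbb R^H$ is a single regular point and $\sigma^+=0$.

**Lemma 4.1.** *Suppose that $\operatorname{gap}(\xi)\ge h$, that $z$ is regular, that every nonzero $|w_{f,r}(z)|$ lies in $[1/B,B]$, and that $4MB^2\le e^{h/2}$. Then $Au(z)$ has shape $\sigma^+(z)$ and gap at least $e^{h/2}/(2B)$.*

*Proof.* The first nonzero term in (4.1), say term $r$, has absolute value at least $e^{s_r}/B$. The later terms total at most $2MBe^{s_r-h/2}\le e^{s_r}/(2B)$. Finally, $s_r\ge h/2$. □

Applying the lemma to large multiples of $\xi$ shows that $\sigma^+(z)$ is always a shape.

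**Definition 4.2** *(Escape graph). The vertices are the pairs $(\sigma,y)$, where $\sigma$ is a shape and $y\in\mathbb Z_+^M$. Let $\xi$ have shape $\sigma$. There is an edge from $(\sigma,y)$ to $(\sigma^+(z),\tilde y)$ for every regular $z$ and every $\tilde y\in\mathbb Z_+^M$ supported in $\{i:\xi_i=0\}$. A vertex is trapped if no directed path from it, including the path of length zero, reaches a vertex of shape $0$.*

Every successor of a trapped vertex is trapped.

### 4.2 Return and escape

**Proposition 4.3.** *If no vertex is trapped, the process is uniformly ergodic.*

*Proof.* Call $(\sigma,y)$ *returning* if there are $k,h,c>0$ such that $\mathbb P^{\xi+\theta(y)}(\tau\le k)\ge c$ for every $\xi$ of shape $\sigma$ and gap at least $h$. Vertices of shape $0$ are returning, with $k=1$.

Suppose that $(\sigma,y)$ has a returning successor $(\sigma^+(z),\tilde y)$. Choose a small closed cube about $z$ on which each $w_{f,r}$ that is not identically zero stays away from zero. Let $\operatorname{gap}(\xi)\to\infty$ within the shape $\sigma$. By the central limit theorem, the probability that $Z$ lies in the cube has a positive limit. Also $\mathbb P(V=0)\to1$, and $\mathbb P(Y=\tilde y)$ is a positive constant.

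On the intersection of these independent events, the next log-rates are $AU+\theta(\tilde y)$. By Lemma 4.1, $AU$ has shape $\sigma^+(z)$ and its gap tends to infinity uniformly. Hence $(\sigma,y)$ is returning. By induction on path length, every vertex is returning.

Choose $k,h,c$ that serve for all the finitely many vertices $(\sigma,0)$. Start from any state $x$, fix a number $\Lambda$, and let $\tilde U$ retain the coordinates of $X_1$ whose means exceed $\Lambda$. Each $\ell_f'\tilde U$ either vanishes identically or, by (2.1), satisfies
$$
\mathbb P_x(|\ell_f'\tilde U|<h)\le C(1+h)\Lambda^{-1/2}.
$$
For a large $\Lambda$ not depending on $x$, it follows that $\operatorname{gap}(A\tilde U)\ge h$ with probability at least $1/2$. Independently, the other coordinates of $X_1$ vanish with probability at least $e^{-M\Lambda}$. On both events the next log-rates are $A\tilde U+\theta(0)$. Therefore $\mathbb P_x(\tau\le k+1)\ge ce^{-M\Lambda}/2$ for every $x$. □

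**Proposition 4.4.** *Suppose some vertex is trapped. Then there are $c,C>0$ and $n_0$ such that the numbers*
$$
\epsilon_n=Ce^{-T_n/2}+K(1+R_n)^{-1/2}
$$
*are at most $1/2$ for $n\ge n_0$, and for every $t\ge1$*
$$
\mathbb P_0\big(|X_s|\ge T_s\text{ for }1\le s\le t\big)\ge c\prod_{n=n_0}^{n_0+t}(1-\epsilon_n). \tag{4.2}
$$

*Proof.* Call a vector of log-rates *$n$-good* if it can be written as $\xi+\theta(y)$, where:

1. the vertex formed by the shape of $\xi$ and by $y$ is trapped;
2. $\operatorname{gap}(\xi)\ge16T_n$;
3. $K(1+|y|)\le T_n/2$;
4. every balance sum has $g(y)=0$ or $|g(y)|\ge e^{-2T_n}$.

The main step is to show that, for large $n$ and any $n$-good $\eta$,
$$
\mathbb P^\eta\big(|X_1|\ge T_{n+1}\text{ and }\theta(X_1)\text{ is }(n+1)\text{-good}\big)\ge1-\epsilon_n. \tag{4.3}
$$
Write $T=T_n$. Condition 3 gives $|\theta_i(y)|\le T/2$. Discard the following five events.

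(a) $V\ne0$. This has probability at most $Me^{-15T}$.

(b) $\max_i|Z_i|>e^T$. By Chebyshev's inequality, this has probability at most $Me^{-2T}$.

(c) Some nonconstant $w_{f,r}$ has $|w_{f,r}(Z)|<e^{-2T}$. Such a function involves some $z_i$ with a coefficient of absolute value at least $ce^{-T/2}$. Given the other coordinates, the event confines $X_{1,i}$ to an interval of length at most $Ce^{-3T/2}\sqrt{\lambda_i}$. Since $\lambda_i\ge e^{15T}$, inequality (2.1) bounds the probability by $Ce^{-3T/2}$.

(d) $K(1+|Y|)>T_{n+1}/2$. Since $\mathbb E|Y|\le Me^{T/2}$ and $T_{n+1}=e^T$, this has probability at most $Ce^{-T/2}$.

(e) Event (d) does not occur, but $0<|g(Y)|<e^{-2T_{n+1}}$ for some balance sum $g$. Here $e^{-2T_{n+1}}\le e^{-K(1+|Y|)}/T_n$, so Lemma 3.3 bounds the probability by $K(1+R_n)^{-1/2}$.

The discarded probability is at most $\epsilon_n$. On the remaining event, every $w_{f,r}$ that is not identically zero has $|w_{f,r}(Z)|\ge e^{-2T}$. This follows from condition 4 for the constant functions and from discarding (c) for the others. In particular, $Z$ is regular. Discarding (b) gives $|w_{f,r}(Z)|\le Ce^{5T/4}\le e^{2T}$ for large $n$.

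Apply Lemma 4.1 with $B=e^{2T}$ and $h=16T$. The vector $AU$ has shape $\sigma^+(Z)$ and gap at least $e^{6T}/2\ge16T_{n+1}$. The vertex $(\sigma^+(Z),Y)$ succeeds a trapped vertex and so is trapped. Conditions 3 and 4 hold for $Y$ at level $n+1$ because (d) and (e) were discarded. Hence $\theta(X_1)=AU+\theta(Y)$ is $(n+1)$-good. A trapped vertex has nonzero shape, so the gap bound also gives $|X_1|\ge|U|\ge ce^{6T}\ge T_{n+1}$. This proves (4.3).

Fix a trapped vertex $(\sigma,y)$. Since $R_n\to\infty$, one can choose $n_0$ so that (4.3) holds with $\epsilon_n\le1/2$ for all $n\ge n_0$, and so that $y$ satisfies conditions 3 and 4 at level $n_0$. Scaling a vector of shape $\sigma$ produces $n_0$-good log-rates. By (4.3), there is then a state $x$ with $|x|\ge T_{n_0+1}$ for which $\theta(x)$ is $(n_0+1)$-good. The chain moves from $0$ to $x$ with positive probability, and repeated use of (4.3) gives (4.2). □

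### 4.3 The dichotomy

**Theorem 4.5** *(All parameters). For any real $(\nu,A)$, the following are equivalent:*

*(a) the escape graph has no trapped vertex;*

*(b) the process is uniformly ergodic;*

*(c) the process is geometrically ergodic.*

*They hold whenever the process is first-order stable under some initial distribution.*

*Proof.* Proposition 4.3 shows that (a) implies (b), and (b) implies (c). Suppose that (a) fails. Since $\epsilon_n\to0$, inequality (4.2) gives $\mathbb P_0(\tau>t)\ge e^{-o(t)}$, so (c) fails. Moreover, $\mathbb P(X_1=0)>0$ under any initial distribution. Hence $\mathbb E|X_{t+1}|\ge c2^{-t}T_t\to\infty$, and the process is not first-order stable. □

**Theorem 4.6** *(Dichotomy). Let $(\nu,A)$ be Diophantine, as in any case of Proposition 3.2. Then the process is either uniformly ergodic or transient. In the transient case,*
$$
\mathbb P_0(|X_t|\ge T_t\text{ for all }t\ge1)>0.
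$$
*In particular, for Diophantine parameters the existence of a stationary version implies uniform ergodicity.*

*Proof.* If no vertex is trapped, apply Proposition 4.3. Otherwise let $t\to\infty$ in (4.2). The product has a positive limit because $\sum_n\epsilon_n<\infty$. □

**Example.** Let $M=2$ and let both rows of $A$ equal $(1,-1)$. Every successor has the shape of $(1,1)$, $(-1,-1)$ or $0$, and the last two are never trapped. At the shape of $(1,1)$, the first coefficient in (4.1) for $f(\xi)=\xi_1$ has the sign of $\nu_1-\nu_2$. When it vanishes, the second coefficient is a positive multiple of $z_1-z_2$ and takes both signs. The process is therefore uniformly ergodic for $\nu_1\le\nu_2$ and transient for $\nu_1>\nu_2$. At exact balance each large excursion is ended by a sequence of nearly fair coin tosses, so no unit root appears.

## 5 Intermediate regimes

This section shows that Theorem 4.6 fails without an arithmetic hypothesis. The construction perturbs the last example by a random imbalance, which can be made nonzero but occasionally extremely small. For $\alpha>0$ and $\beta\in\mathbb R$, let
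$$
\nu=\begin{pmatrix}0\\0\\ \beta\\-\beta\\ \log2\end{pmatrix},\qquad
A=\begin{pmatrix}0&0&0&0&0\\0&0&0&0&0\\ \alpha&-1&1&1&-1\\-\alpha&1&1&1&-1\\0&0&1&1&-1\end{pmatrix}. \tag{5.1}
$$
Section 5.1 classifies these processes. Section 5.2 describes how the regimes are distributed over the parameter half-plane.

### 5.1 A series test for recurrence

Define
$$
\delta_t=\beta+\alpha X_{t,1}-X_{t,2},\qquad \Delta_t=X_{t,3}+X_{t,4}-X_{t,5}.
$$
The rates at time $t+1$ are $1$, $1$, $e^{\Delta_t+\delta_t}$, $e^{\Delta_t-\delta_t}$ and $2e^{\Delta_t}$. For $t\ge1$ the variables $\delta_t$ are identically distributed, and $\delta_t$ is independent of $\mathcal H_t=\sigma(X_0,\dots,X_{t-1},\Delta_t)$. Thus $(\Delta_t)_{t\ge1}$ is a Markov chain on $\mathbb Z$ relative to $(\mathcal H_t)$.

Given $\Delta_t=d$ and $\delta_t=\delta$, the next value has the distribution of
$$
W+N,\qquad N\sim\text{Poisson}(\mu),\qquad \mu=2e^d(\cosh\delta-1), \tag{5.2}
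$$
where $W$ is independent of $N$ and is the difference of two independent Poisson variables with mean $2e^d$. In particular, $W$ is symmetric. Put
$$
p_n=\mathbb P(|\delta_1|<1/T_n),\qquad S_t=\prod_{n=1}^t\Big(1-\frac{p_n}2\Big),\qquad S_0=1.
$$

**Theorem 5.1.** *The process (5.1) satisfies $\mathbb P_0(\tau>t)\ge cS_t$ for all $t$. Moreover:*

*(a) it is recurrent if and only if*
$$
\sum_{j,k\ge0}\frac1{j!\,k!}\,\log^*\frac1{|\beta+\alpha j-k|}=\infty; \tag{5.3}
$$

*(b) for $r>0$, one has $\mathbb E_0\tau^r<\infty$ if and only if $\sum_{t\ge1}t^{r-1}S_t<\infty$;*

*(c) it is uniformly ergodic if and only if $\beta+\alpha j=k$ for some $j,k\in\mathbb Z_+$.*

*Proof.* Let $\mathbb Q_d$ denote the law of the chain $\Delta$ started at $d$, with $\delta_0$ drawn from the distribution of $\delta_1$.

*Lower bound.* Let $n\ge1$ and $d\ge4T_n$, so that $e^d\ge T_{n+1}^4$. For every $\delta$, symmetry and (2.1) give
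$$
\mathbb P(W+N\ge4T_{n+1})\ge\mathbb P(W\ge4T_{n+1})\ge\tfrac12-5/T_{n+1}.
$$
If $|\delta|\ge1/T_n$, then $\mu\ge e^d\delta^2\ge e^{3d/4}\ge8T_{n+1}$, because $T_n^2\le T_{n+1}\le e^{d/4}$. In that case Chebyshev's inequality gives
$$
\mathbb P(W+N<4T_{n+1})\le4(4e^d+\mu)/\mu^2\le20/T_{n+1}.
$$
Averaging over $\delta$ yields $\mathbb Q_d(\Delta_1\ge4T_{n+1})\ge1-p_n/2-20/T_{n+1}$.

Under $\mathbb P_0$, the event $\Delta_1\ge4T_{n_0}$ has positive probability for any $n_0$. Iterate the last inequality from a large $n_0$. Since $p_n$ is nonincreasing and $\sum_n1/T_n<\infty$, this gives $\mathbb P_0(\tau>t)\ge cS_t$.

*Upper bound for excursions of $\Delta$.* Let $n\ge0$ and $d\le T_n/2$, so that $e^d\le T_{n+1}^{1/2}$. If $|\delta|<1/T_{n+1}$, then $\mu\le2e^d\delta^2\le2/T_{n+1}$, and so $\mathbb P(W\le0,N=0)\ge\frac12-1/T_{n+1}$. Hence
$$
\mathbb Q_d(\Delta_1\le0)\ge p_{n+1}/2-1/T_{n+1}.
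$$
The positive part of $\Delta_1$ has mean at most $2e^d\,\mathbb E\cosh\delta_1\le CT_{n+1}^{1/2}$. By Markov's inequality,
$$
\mathbb Q_d(\Delta_1>T_m/2)\le CT_m^{-1/2},\qquad m>n.
$$
Define $F_n(t)=\sup_{d\le T_n/2}\mathbb Q_d(\Delta_1>0,\dots,\Delta_t>0)$, with $F_n(0)=1$. Conditioning on the first step gives
$$
F_n(t+1)\le\Big(1-\frac{p_{n+1}}2+\frac1{T_{n+1}}\Big)F_{n+1}(t)+C\sum_{m>n}T_m^{-1/2}F_{m+1}(t). \tag{5.4}
$$
With the same $C$, put
$$
\eta_n=\frac2{T_{n+1}}+C\sum_{m>n}2^{m+1}T_m^{-1/2},\qquad c_n=\prod_{j\ge n}(1+\eta_j).
$$
The $\eta_n$ are summable, so the $c_n$ are finite, nonincreasing and at least one. The claim is that
$$
F_n(t)\le c_nS_{n+t}/S_n\qquad\text{for all }n,t\ge0. \tag{5.5}
$$
This is clear for $t=0$. Assume it for $t$, and write $b=c_{n+1}S_{n+t+1}/S_n$. The first term of (5.4) is at most $(1+2/T_{n+1})b$. For $m>n$, the inequalities $S_{m+1}\ge2^{-m-1}$ and $S_{m+1+t}\le S_{n+1+t}$ give $F_{m+1}(t)\le2^{m+1}b$. Thus $F_n(t+1)\le(1+\eta_n)b$, which proves (5.5).

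*Return to zero.* Let $\rho_1<\rho_2<\cdots$ be the times $t\ge1$ at which $\Delta_t\le0$. By (5.5) with $n=0$,
$$
\mathbb P_0(\rho_{j+1}-\rho_j>t\mid\mathcal H_{\rho_j})\le c_0S_t\qquad\text{on }\{\rho_j<\infty\}.
$$
Also $\mathbb P_0(\rho_1>t)\le e^2c_0S_t$, because the value $\delta_0=\beta$ has probability at least $e^{-2}$ under $\mathbb Q_0$.

Make an attempt at each of the times $\rho_1,\rho_3,\rho_5,\dots$, and call it successful if $X=0$ one step later. Given $\mathcal H$ at the time of an attempt, success has probability at least
$$
c_*=\mathbb E\exp(-4-2\cosh\delta_1)>0.
$$
The outcome of each attempt is $\mathcal H$-measurable by the time of the next. If $S_t\to0$, all the $\rho_j$ are finite and some attempt succeeds almost surely, so the chain is recurrent.

Suppose that $\sum_tt^{r-1}S_t<\infty$, which implies $S_t\to0$. Let $\kappa_j$ be the time from attempt $j$ to attempt $j+1$, and let $E_j$ be the event that the first $j-1$ attempts fail. Then
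$$
\tau\le1+\rho_1+\sum_{j\ge1}\kappa_j\mathbb 1_{E_j},\qquad
\mathbb E_0\big(\kappa_j^r\mathbb 1_{E_j}\big)\le C_r(1-c_*)^{j-1}.
$$
Hence $\mathbb E_0\tau^r<\infty$, by Minkowski's inequality if $r\ge1$ and by subadditivity if $r<1$.

*Conclusions.* Combined with the lower bound, this proves (b). It also shows that recurrence is equivalent to $S_t\to0$, that is, to $\sum_np_n=\infty$. The sum $\sum_{n\ge0}p_n=\mathbb E\log^*(1/|\delta_1|)$ is $e^{-2}$ times the series in (5.3), which proves (a).

For (c), let $p=\mathbb P(\delta_1=0)$. If $p>0$, requiring in turn $\delta_1=0$, $\Delta_2\le0$ and $X_3=0$ gives $\mathbb P_x(\tau\le3)\ge pc_*/2$ for every $x$. If $p=0$, then $p_n\to0$, and the lower bound excludes geometric ergodicity. □

The proof explains the appearance of $\log^*$. After $n$ steps of an excursion the counts are towers of height about $n$. An imbalance far below $1/T_n$ is then hidden by Poisson noise, and a coin toss decides whether the excursion ends. An imbalance $\delta$ can therefore end an excursion during roughly its first $\log^*(1/|\delta|)$ steps.

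### 5.2 Null recurrence and long memory

Call $\{(\alpha,\beta):\beta+\alpha j=k\}$, for $j,k\in\mathbb Z_+$, a *resonance line*. For irrational $\alpha>0$, every real number is a limit of numbers $k-\alpha j$ with $j\to\infty$ and $k\ge0$. The resonance lines are therefore dense in the half-plane $\alpha>0$. By Theorem 5.1(c), their union is exactly the set of uniformly ergodic parameters.

**Theorem 5.2.** *In the family (5.1), with $(\alpha,\beta)\in(0,\infty)\times\mathbb R$:*

*(a) for every $\alpha$, the process is transient for Lebesgue almost every $\beta$;*

*(b) the process is null recurrent on a dense $G_\delta$ set of parameters;*

*(c) for each $\gamma>0$, there is a dense set of parameters at which, for $r>0$, $\mathbb E_0\tau^r<\infty$ if and only if $r<\gamma$;*

*(d) if $1<\gamma\le2$, the processes in (c) have stationary versions in which the autocovariances of $\mathbb 1\{X_t=0\}$ are not summable.*

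*Proof.* (a) For fixed $\alpha$, one has $\int_{\mathbb R}p_n\,d\beta=2/T_n$. Hence $\sum_np_n<\infty$ for almost every $\beta$.

For the other parts it is convenient to smooth $p_n$. Choose continuous functions $\chi_n:\mathbb R\to[0,1]$ with $\chi_n(s)=1$ for $|s|\le1/T_{n+1}$ and $\chi_n(s)=0$ for $|s|\ge1/T_n$. Put
$$
q_n=\mathbb E\chi_n(\delta_1),\qquad \tilde S_t=\prod_{n=1}^t(1-q_n/2).
$$
These are continuous in $(\alpha,\beta)$. Since $p_{n+1}\le q_n\le p_n$, one has $S_t\le\tilde S_t\le2S_t$.

(b) The set on which a series of nonnegative continuous functions diverges is a $G_\delta$. The set $\{\sum_nq_n=\infty\}$ is dense because it contains the resonance lines. The set $\{\sum_t\tilde S_t=\infty\}$ is dense because it contains the transient parameters. By Baire's theorem their intersection is a dense $G_\delta$. On it, Theorem 5.1 gives recurrence and $\mathbb E_0\tau=\infty$.

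(c) On the resonance line with indices $j,k$, one has $q_n\ge e^{-2}/(j!\,k!)$ for all $n$. Thus $\tilde S_t$ decays geometrically, uniformly on that line. Call a positive integer $m$ *adapted* to the line if $t^\gamma\tilde S_t<1$ on the whole line for all $t\ge m$. Every sufficiently large integer is adapted.

The construction produces open discs $O_i$, resonance lines $L_i$ through their centres, and increasing integers $m_i$ adapted to $L_i$, such that $\overline O_{i+1}\subset O_i$ and
$$
\tfrac12<\Psi_i:=\max_{m_i\le t<m_{i+1}}t^\gamma\tilde S_t<2\qquad\text{on }\overline O_{i+1}. \tag{5.6}
$$
The first disc can be placed inside any given open subset of the half-plane.

Suppose $O_i$, $L_i$ and $m_i$ have been chosen. By (a), there is a transient parameter $(\alpha^*,\beta^*)\in O_i$ with $\alpha^*$ irrational. Take it so near the centre that the point of $L_i$ with first coordinate $\alpha^*$ also lies in $O_i$. At $(\alpha^*,\beta^*)$ the sequence $\tilde S_t$ has a positive limit. Hence there is a $t^*\ge m_i$ such that $(t^*)^\gamma\tilde S_{t^*}>1$ on a neighbourhood $O^*\subset O_i$ of that point.

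Take $j\to\infty$ and $k\ge0$ with $k-\alpha^*j\to\beta^*$. The corresponding resonance lines have slopes $-j$ and converge to the vertical line through $(\alpha^*,\beta^*)$. One of them therefore meets both $O^*$ and $L_i\cap O_i$. Call it $L_{i+1}$, and choose $m_{i+1}>t^*$ adapted to it.

The continuous function $\Psi_i$ is less than one on $L_i$ and greater than one on $O^*$. It thus equals one at some point of the segment $L_{i+1}\cap O_i$. A sufficiently small disc $O_{i+1}$ centred at that point satisfies (5.6), which completes the induction.

At a point common to all the discs,
$$
\tfrac12\le\limsup_{t\to\infty}t^\gamma\tilde S_t\le2.
$$
Theorem 5.1(b) gives $\mathbb E_0\tau^r<\infty$ for $r<\gamma$. The lower bound in that theorem gives $\limsup_tt^\gamma\mathbb P_0(\tau>t)>0$, so $\mathbb E_0\tau^\gamma=\infty$.

(d) Here $\mathbb E_0\tau<\infty$ and $\mathbb E_0\tau^2=\infty$. Let $Q(s)=\sum_{t\ge0}\mathbb P_0(\tau>t)s^t$ and $u_t=\mathbb P_0(X_t=0)$. The stationary probability of $0$ is $\pi=1/Q(1)$, and the autocovariance at lag $t$ is $\pi(u_t-\pi)$. The renewal equation gives $\sum_tu_ts^t=1/((1-s)Q(s))$. Consequently
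$$
\sum_{t\ge0}(u_t-\pi)s^t=\frac{Q(1)-Q(s)}{(1-s)\,Q(s)\,Q(1)}\longrightarrow\infty\qquad\text{as }s\uparrow1,
$$
because $Q'(1-)=\infty$. By Abel's theorem, the autocovariances are not summable. □

## 6 Discussion

**Findings.** A Poisson GVAR(1) process with a rational coefficient matrix, which includes any estimate stored in floating point, has no unit-root regime. If it is recurrent at all, it is uniformly ergodic. For arbitrary real parameters, the moment stability studied by Ruiz (2020) already implies uniform ergodicity. Intermediate regimes exist, but they require a balance sum to come extraordinarily close to zero without vanishing. In the family (5.1), every open set of parameters contains uniformly ergodic, long-memory, null recurrent and transient processes. By Theorem 4.5, the stationary long-memory examples have infinite means.

**Challenges encountered.** Equal entries in $A$ allow small counts to determine the fate of much larger ones, and those small counts may themselves be growing explosively. The uniformity of Lemma 3.3 in the Poisson means makes it unnecessary to track them. The price is that Definition 3.1 is only a sufficient condition for the dichotomy. An exact test for recurrence at non-Diophantine parameters is obtained only for the family (5.1).

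**Future work.** It would be of interest to find an analogue of (5.3) for a general matrix, and to determine the least dimension in which null recurrence occurs. The arguments use the first-order structure, and no claim is made for processes of higher order.
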